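\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Absolute-Loss Risk of $L_1$-Regularized\\ Two-Layer Neural Networks at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Gu and Ding bounded the excess absolute risk of a wide two-layer network, trained by least absolute deviations with output weights of $L_1$ norm at most $V$, by $(V\sqrt{d\log n}+\tau)/\sqrt n$. Here $d$ is the input dimension, $n$ the sample size and $\tau$ the noise level. We determine the exact order of this risk. For $d\ge2$ we prove a bound with a universal constant and no logarithm, valid for every input distribution and without moment conditions. The noise enters only through two quantiles around its median, and the bound ranges from $V(d/n)^{1/2}$ down to $V(d/n)^{1/2+1/(2d)}$. In each fixed dimension it is minimax optimal for all values of the quantiles simultaneously. For symmetric noise of bounded variance, we show that least absolute deviations is suboptimal by a power of $n$, and that averaging the absolute and Huber losses attains the minimax rate at every noise level. The main tool is a sharp bound on the Rademacher complexity of the networks that lie in a small $L_1$ ball.
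\end{abstract}

\begin{IEEEkeywords}
Least absolute deviations; Local Rademacher complexity; Minimax risk; Neural network; Regularization.
\end{IEEEkeywords}

\section{Introduction}

The statistical risk of a two-layer neural network can be controlled by the size of its weights instead of the number of its neurons. Li, Gu and Ding~\cite{LGD} developed this idea for the least absolute deviations (LAD) estimator with output weights of $L_1$ norm at most $V$. They assumed Barron's smoothness condition~\cite{Barron} and symmetric noise of variance at most $\tau^2$. Their main theorem bounds the excess absolute risk by an approximation error plus a multiple of
\begin{equation}\label{eq:old}
\frac{V\sqrt{d\log n}+\tau}{\sqrt n}.
\end{equation}
They also stated that the minimax risk is at least of order $V\sqrt{d/n}$.

The bound \eqref{eq:old} hardly improves as the noise disappears. The usual way to obtain faster rates is to localize in $L_2$, but this suits the absolute loss only when the excess risk is comparable to a squared distance. If the noise is small or concentrated near zero, the excess risk behaves like an $L_1$ distance. The two distances are far from equivalent on networks, since two neurons can represent the indicator of a thin slab. We therefore localize in $L_1$.

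We make three contributions. First, for the estimator of~\cite{LGD} we replace \eqref{eq:old} by a universal constant times
\begin{equation}\label{eq:new}
V\sqrt{\frac dn}\;\min\biggl\{1,\ \Bigl(\frac tV\Bigr)^{\frac1{d+1}}+\Bigl(\frac{d}{nq^2}\Bigr)^{\frac1{2d}}\biggr\}.
\end{equation}
The noise need only have median zero, and $(t,q)$ is any pair for which its $(1\pm q)/2$ quantiles lie in $[-t,t]$. Second, we show that \eqref{eq:new} is the minimax rate for every $(t,q)$, although the estimator knows neither number. Third, in the noise model of~\cite{LGD} we find both the worst-case risk of LAD and the minimax risk, and we give an estimator that attains the latter. Table~\ref{tab} displays the two rates. They differ by a power of $n$, and the minimax rate is smaller than the lower bound stated in~\cite{LGD}.

\begin{table}[h]
\centering
\caption{Excess absolute risk under symmetric noise of variance at most $\tau^2\le1$, for $V=1$ and fixed $d\ge2$.}
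\label{tab}
\begin{tabular}{ll}
\toprule
Upper bound for LAD in~\cite{LGD} & $(\log n)^{1/2}\,n^{-1/2}$\\
Exact worst-case order for LAD (this paper) & $\tau^{1/(d+1)}\,n^{-1/2}+n^{-(d+1)/(2d)}$\\
Exact minimax order (this paper) & $\tau^{1/(2d+1)}\,n^{-(d+1)/(2d+1)}+n^{-(d+1)/(2d)}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Related work on neural network analysis}.
For monotone activations, VC theory already removes the logarithm from \eqref{eq:old}; see Bach~\cite{Bach}. Li and Ding~\cite{LD} studied rates near $n^{-1/2}$ for deep variation-constrained networks. Under the squared loss, minimax bounds for sigmoidal networks appear in~\cite{YB,KB}. Siegel and Xu~\cite{SX} found the metric entropy of the convex hull of threshold units in fixed dimension. At a fixed noise level it corresponds to the squared-error rate $n^{-(d+1)/(2d+1)}$. Rates that are optimal up to logarithms are known for shallow ReLU networks~\cite{PN,YZ}, and deep networks for spectral Barron classes are studied in~\cite{MY}.

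\textbf{Related work on the $L_1$ loss}.
Fast rates for median regression are usually derived from a lower bound on the noise mass near its median, or from a Bernstein condition~\cite{SC,ACL,PTC}. When the noise density is bounded below near zero, these methods and the entropy bound give the exponent $(d+1)/(2d+1)$, and we do not claim that exponent as new. A Bernstein condition yields no better exponent even without noise. The noiseless case can be treated up to logarithms by fat-shattering arguments~\cite{AB}. For $t=0$, our noise condition is an analogue of the margin condition of Massart and N\'ed\'elec~\cite{MN}. Fan, Gu and Zhou~\cite{FGZ} showed that the Huber loss benefits from symmetric noise when the error is measured in $L_2$. To our knowledge, the bound \eqref{eq:new}, its optimality for all $(t,q)$, and the two exact orders in Table~\ref{tab} are new.

\section{Problem Formulation}

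\subsection{Model assumption and evaluation}

We observe independent copies $(x_i,y_i)$, $i\le n$, of a pair $(x,y)$ with $y=f_*(x)+\varepsilon$. The input has an arbitrary law $\mu$ on $\RR^d$, and $n\ge d\ge2$. The noise may depend on $x$, and zero is always a median of its conditional law. The statistical risk of $f$ is
\[
\R(f)=\E\,\phi_x\bigl(f(x)-f_*(x)\bigr),\qquad
\phi_x(u)=\E\bigl(|\varepsilon-u|-|\varepsilon|\bigm|x\bigr)\in[0,|u|].
\]
It equals $\E|y-f(x)|-\E|y-f_*(x)|$ whenever $\varepsilon$ is integrable. The networks are
\[
\F_V=\biggl\{x\mapsto a_0+\sum_{j=1}^r a_j\sigma(w_j^\top x+b_j)\ :\ \sum_{j=0}^r|a_j|\le V\biggr\},
\]
with unrestricted $w_j$ and $b_j$. Our upper bounds also cover subclasses, such as networks with bounded inner weights.

An \emph{empirical minimizer} of a loss $\ell$ over a class $\F$ is a measurable choice of $f\in\F$ for which $n^{-1}\sum_i\ell(y_i-f(x_i))$ is within $V/n$ of its infimum. The \emph{LAD estimator} $\hat f_n$ is any empirical minimizer of $\ell(u)=|u|$.

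\subsection{Notation}

We write $P$ and $P_n$ for population and empirical means, and $\xi_1,\dots,\xi_n$ for independent uniform signs. For $g\in\RR^n$, let $\|g\|_{n,p}=(n^{-1}\sum_i|g_i|^p)^{1/p}$ and $\xi(g)=n^{-1}\sum_i\xi_ig_i$. On a given sample, a function is identified with its vector of values. The letters $K$ and $c$ denote positive constants that may change from line to line. We set $1/0=\infty$ and, as usual, treat suprema of empirical processes as measurable.

Let $\Hs$ be the class of threshold units $x\mapsto\one\{w^\top x+b\ge0\}$, which includes the constants $0$ and $1$. The infinite-width class is
\[
\B_V=\biggl\{x\mapsto\int\one\{w^\top x+b\ge0\}\,\nu(dw,db)\ :\ \nu\text{ a signed measure},\ |\nu|(\RR^{d+1})\le V\biggr\}.
\]
With $\rho=\sqrt{d/n}$, our two rates are
\begin{align*}
\Psi(t,q)&=V\rho\,\min\bigl\{1,\ (t/V)^{1/(d+1)}+(\rho/q)^{1/d}\bigr\},\\
\Phi(\tau)&=V\rho\,\min\bigl\{1,\ (\rho\tau/V)^{1/(2d+1)}+\rho^{1/d}\bigr\}.
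\end{align*}

\subsection{Assumptions and classical results}

\begin{assumption}\label{a:act}
The activation $\sigma$ is nondecreasing and right-continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$.
\end{assumption}

\begin{assumption}\label{a:f}
The function $f_*$ agrees $\mu$-almost everywhere with a member of $\B_V$.
\end{assumption}

\begin{assumption}\label{a:q}
For given $t\ge0$ and $q\in[0,1]$, both $\pr(\varepsilon\le t\mid x)$ and $\pr(\varepsilon\ge-t\mid x)$ are at least $(1+q)/2$ almost surely.
\end{assumption}

\begin{assumption}\label{a:sym}
Given $x$, the noise is symmetric about zero and $\E(\varepsilon^2\mid x)\le\tau^2$.
\end{assumption}

\begin{assumption}\label{a:mu}
The restriction of $\mu$ to $[0,1]^d$ has a density with values in $[\mu_-,\mu_+]$, where $0<\mu_-\le1\le\mu_+<\infty$.
\end{assumption}

Assumption~\ref{a:act} covers the logistic, ramp and step activations. It gives $\sigma(z)=\int\one\{z\ge s\}\,d\sigma(s)$ and hence $\F_V\subset\B_V$. The non-monotone activations allowed in~\cite{LGD} are treated in Proposition~\ref{prop:ext}.

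Assumption~\ref{a:f} is weaker than Barron's condition. Suppose that $\mu$ is supported on a bounded set $\mathbb X$ containing $0$, and put $R_\omega=\sup_{x\in\mathbb X}|\omega^\top x|$. Let $f_*$ have Fourier measure $F$ with $\int R_\omega\,|F|(d\omega)\le C$. Then $f_*-f_*(0)$ is an $|F|$-mixture of functions $g(\omega^\top x)$ with $g(0)=0$ and $|g'|\le1$. For $|z|\le R$,
\[
g(z)=\int_0^R\bigl(g'(s)\one\{z\ge s\}-g'(-s)\one\{-z\ge s\}\bigr)ds.
\]
So Assumption~\ref{a:f} holds for $V\ge2C+|f_*(0)|$, as in~\cite{Barron}.

Assumption~\ref{a:q} is vacuous for $q=0$. Assumption~\ref{a:sym} is the noise model of~\cite{LGD}. By Chebyshev's inequality it implies Assumption~\ref{a:q} with $(t,q)=(2\tau,3/4)$. Assumption~\ref{a:mu} is used only for lower bounds, and it holds for standard Gaussian inputs and for uniform inputs on the cube.

We use the following published results. For $G\subset\RR^n$ and $s>0$, call $I\subset\{1,\dots,n\}$ \emph{$s$-shattered} if there are levels $l_i$ such that, for each $J\subset I$, some $g\in G$ has $g_i\ge l_i+s$ on $J$ and $g_i\le l_i$ on $I\setminus J$. Let $v(G,s)$ be the largest size of such a set. Let $N_p(G,s)$ be the least number of $\|\cdot\|_{n,p}$-balls of radius $s$ that cover $G$.

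\begin{theorem}[Mendelson and Vershynin~\cite{MV}; see also {\cite[(2.10)]{RV}}]\label{thm:MV}
For $1\le p<\infty$ there are $K_p,c_p>0$ such that, for all $G\subset[-M,M]^n$ and $0<s<M/2$,
\[
\log N_p(G,s)\le K_p\,v(G,c_ps)\log(M/s).
\]
\end{theorem}

\begin{lemma}[Haussler~\cite{Haussler}]\label{lem:Haus}
If a random vector $U$ takes values in a subset of $\{0,1\}^m$ of VC dimension at most $v$, then $\sum_i\E\,\mathrm{Var}(U_i\mid U_j,\,j\ne i)\le v$.
\end{lemma}

\begin{lemma}[Contraction with an offset~\cite{MZ}]\label{lem:contr}
Let $G\subset\RR^n$ and $\varphi:G\to\RR$ be bounded, and let $\psi_1,\dots,\psi_n$ be $L$-Lipschitz. Then
$\E\sup_G\{\varphi(g)+\sum_i\xi_i\psi_i(g_i)\}\le\E\sup_G\{\varphi(g)+L\sum_i\xi_ig_i\}$.
\end{lemma}

We also use three standard inequalities~\cite{Sidak,LT}. By \v Sid\'ak's inequality, the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. By Gaussian concentration, $\pr(F\le\E F-s)\le e^{-s^2/2}$ for a $1$-Lipschitz function $F$ of a standard Gaussian vector. By Kahane's inequality, $\E W^2\le K(\E W)^2$ for any seminorm $W$ of $(\xi_1,\dots,\xi_n)$, with $K$ universal.

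\subsection{Model complexity and generalization error}

A \emph{dictionary} $\Dc$ is a class of functions with values in $[-1,1]$ that contains $0$. Let $\B(\Dc)$ be the class of its mixtures under signed measures of total variation at most one, so that $\B_V=V\B(\Hs)$. For $A\ge1$ and $D\ge2$, we say that $\Dc$ has \emph{type} $(A,D)$ if, for every empirical measure $Q$ and every $0<s\le A$, it contains an $s$-net in $L_2(Q)$ with at most $(A/s)^{2D}$ elements. Only $s<1$ needs checking, because $\{0\}$ is a net otherwise.

\begin{lemma}\label{lem:half}
The dictionary $\Hs$ has type $(6,d)$. The required nets exist for every probability measure $Q$.
\end{lemma}

This is Haussler's packing bound in Chazelle's shatter-function form~\cite[Chapter 5]{Mat}. Appendix~\ref{app:half} repeats the short proof in order to track the constant. The next lemma is our main technical result.

\begin{lemma}[Rademacher complexity of an $L_1$ neighborhood]\label{lem:key}
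Let $\Dc$ have type $(A,D)$ and put $\rho_D=\sqrt{D/n}$. For any $n$ input points, any $\delta>0$ and any $\lambda\ge0$,
\begin{align}
\E\sup\bigl\{\xi(g):g\in\B(\Dc),\ \|g\|_{n,1}\le\delta\bigr\}&\le K\rho_D\min\{1,\delta^{1/(D+1)}\},\label{eq:local}\\
\E\sup_{g\in\B(\Dc)}\bigl\{\xi(g)-\lambda\|g\|_{n,1}\bigr\}&\le K\rho_D\min\{1,(\rho_D/\lambda)^{1/D}\},\label{eq:offset}
\end{align}
where $K$ depends only on $A$.
\end{lemma}

The proof is given in Appendix~\ref{app:key}. Within $\B(\Dc)$, the $L_1$ ball of radius $\delta$ lies between the $L_2$ balls of radii $\delta$ and $\sqrt\delta$. The lemma says that it obeys the complexity bound of the smaller one. Passing to the larger one, as a Bernstein condition does, halves the exponent of $\delta$. Inequality \eqref{eq:offset} is an $L_1$ counterpart of the quadratic offset complexity of~\cite{LRS}.

\section{Main Results}

\subsection{Statistical risk bound for the LAD estimator}

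\begin{theorem}[Statistical risk bound]\label{thm:main}
Under Assumptions~\ref{a:act}, \ref{a:f} and \ref{a:q}, the LAD estimator over any nonempty $\F\subset\F_V$ satisfies
\begin{equation}\label{eq:oracle}
\E\R(\hat f_n)\le2\inf_{f\in\F}\R(f)+K\Psi(t,q),
\end{equation}
where $K$ is a universal constant. If $\F=\F_V$ and $r\ge n/d$, then $\E\R(\hat f_n)\le K\Psi(t,q)$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. Since $\R(f)\le\|f-f_*\|_{L_2(\mu)}$, the infimum in \eqref{eq:oracle} is at most the approximation term of~\cite{LGD}. Under the noise model of that paper, the second term is at most
\[
KV\sqrt{d/n}\,\min\bigl\{1,\ (\tau/V)^{1/(d+1)}+(d/n)^{1/(2d)}\bigr\},
\]
which improves on \eqref{eq:old} for every $\tau$.

The estimator does not depend on $(t,q)$, so the bound may be minimized over all valid pairs. Take $r\ge n/d$, fix $d$ and $V$, and let the noise be independent of $x$. Every noise law whose unique median is zero then gives risk $o(n^{-1/2})$. If the noise is symmetric and $\pr(|\varepsilon|\le t)\ge ct^\alpha$ for small $t$, where $\alpha\ge0$, the risk is
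\[
O\Bigl(n^{-\frac12-\frac1{2d+2\alpha(d+1)}}\Bigr).
\]
Gaussian and Cauchy noise have $\alpha=1$, which gives $n^{-(d+1)/(2d+1)}$. Every $\alpha<1$ gives a faster rate. In particular, if a fixed positive fraction of the labels is exact, LAD attains the noiseless rate $n^{-(d+1)/(2d)}$ however large the remaining symmetric errors are.

\begin{theorem}[Minimax risk bound]\label{thm:minimax}
Fix $\mu$ satisfying Assumption~\ref{a:mu}. There is $c=c(d,\mu_-,\mu_+)>0$ such that, for all $n\ge d$, $V>0$, $t\ge0$ and $q\in[0,1]$,
\[
\inf_{\hat f}\ \sup\ \E\R(\hat f)\ge c\,\Psi(t,q).
\]
The infimum is over all estimators. The supremum is over all models with input law $\mu$ that satisfy Assumptions~\ref{a:f} and \ref{a:q}.
\end{theorem}

The proof is given in Appendix~\ref{app:minimax}. Thus one estimator is minimax optimal for all $(t,q)$ at once, even when these vary with $n$.

\subsection{Exact rates under symmetric noise}

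Symmetry carries information about the center of the noise that the median does not use. To exploit it, let $H_s$ be the Huber loss~\cite{Huber}, equal to $u^2/(2s)$ for $|u|<s$ and to $|u|-s/2$ otherwise. Define
\[
\ell_\tau(u)=\tfrac12|u|+\tfrac12H_{3\tau}(u),
\]
and let $\tilde f_n$ be an empirical minimizer of $\ell_\tau$. It is still evaluated by the absolute-loss risk $\R$.

\begin{theorem}\label{thm:sym}
Suppose that Assumption~\ref{a:act} holds, and let $\tau\ge0$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{a:f} and \ref{a:sym}, the estimator $\tilde f_n$ over any nonempty $\F\subset\F_V$ satisfies
\begin{equation}\label{eq:oracle2}
\E\R(\tilde f_n)\le4\inf_{f\in\F}P|f-f_*|+K\Phi(\tau),
\end{equation}
with $K$ universal. If $\F=\F_V$ and $r\ge n/d$, then $\E\R(\tilde f_n)\le K\Phi(\tau)$.
\item[(b)] Every estimator satisfies $\sup\E\R(\hat f)\ge c\,\Phi(\tau)$.
\item[(c)] Every LAD estimator over $\F_V$ with $r>n$ satisfies
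$c\,\Psi(\tau,1)\le\sup\E\R(\hat f_n)\le K\Psi(\tau,1)$.
\end{enumerate}
In (b) and (c), $\mu$ is fixed and satisfies Assumption~\ref{a:mu}, and $c=c(d,\mu_-,\mu_+)$. The suprema are over $f_*\in\B_V$ and over symmetric noise that is independent of $x$ and has variance at most $\tau^2$.
\end{theorem}

The proof is given in Appendix~\ref{app:sym}. For fixed $d$, $V$ and $\tau>0$, the worst-case risk of LAD is of order $n^{-1/2}$, while the minimax risk is of order $n^{-(d+1)/(2d+1)}$. So the rate $n^{-1/2}$ in \eqref{eq:old} is a limitation of the estimator. Part (a) applies to Gaussian inputs, the logistic activation and $f_*\in\F_V$. It shows that the minimax lower bound $V\sqrt{d/n}$ stated in~\cite{LGD} cannot hold as $n\to\infty$ with $d$, $V$ and $\tau$ fixed.

\subsection{Other activations and input sparsity}

The upper bounds use the networks only through the type of their dictionary. This gives two extensions, which cover the remaining activations of~\cite{LGD} and its $L_0$-constrained estimator.

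\begin{proposition}\label{prop:ext}
Inequalities \eqref{eq:oracle} and \eqref{eq:oracle2} hold under their respective noise assumptions, with $d$ replaced by $D$ in $\rho$, $\Psi$ and $\Phi$, in each of the following cases.
\begin{enumerate}
\item[(a)] Assumption~\ref{a:f} holds, and $\sigma$ is bounded and Lipschitz with $|\sigma(z)-\one\{z>0\}|=O(|z|^{-\alpha})$ as $|z|\to\infty$, for some $\alpha>0$. Here $D=K_\sigma d$, and the constants $K_\sigma$ and $K$ depend only on $\sigma$.
\item[(b)] Assumption~\ref{a:act} holds, and $f_*(x)=g_*(x_S)$ for an unknown set $S$ of $k\ge2$ coordinates, with $g_*$ in the class $\B_V$ on $\RR^k$. Every inner weight vector in $\F$ has at most $k$ nonzero entries. Here $D=k\log(ed/k)$ and $K$ is universal.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:ext}. We do not claim that these exponents are sharp.

\section{Conclusion and Further Remarks}

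Localization in $L_1$ determines how the absolute-loss risk of an $L_1$-regularized two-layer network depends on the sample size, the weight budget and the noise. Several questions remain. Our upper bounds have universal constants, but the constants in our lower bounds depend on $d$, so optimality is established only for each fixed dimension. The lower bounds concern $\B_V$, and Barron's smaller Fourier class may admit faster rates. The loss $\ell_\tau$ requires a bound on the noise level. Overstating $\tau$ by a factor $M$ costs at most $M^{1/(2d+1)}$, but a data-driven choice would be preferable. Finally, as in~\cite{LGD}, we have not addressed how to compute the minimizers.

\appendix

\subsection{Proof of Lemma~\ref{lem:half}}\label{app:half}

Let $s<1$, and let $\mathcal P\subset\Hs$ be a finite set with pairwise $L_2(Q)$ distances greater than $s$. Put $m=\lceil4(d+1)/s^2\rceil-1$, so that $d\le m\le6d/s^2$. Draw $z_1,\dots,z_{m+1}$ from $Q$ and $h$ uniformly from $\mathcal P$, all independently.

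The VC dimension of $\Hs$ is $d+1$. By Lemma~\ref{lem:Haus} and exchangeability, the variance of $h(z_{m+1})$, given all the points and $h(z_1),\dots,h(z_m)$, has mean at most $(d+1)/(m+1)\le s^2/4$.

Let $T$ be the number of members of $\mathcal P$ that agree with $h$ on $z_1,\dots,z_m$. The variance above is half the probability that two independent draws from these $T$ functions disagree at $z_{m+1}$. Its average over $z_{m+1}$ is therefore at least $s^2(1-1/T)/2$. Hence $\E(1/T)\ge1/2$.

On the other hand, $|\mathcal P|\,\E(1/T)$ is the expected number of patterns of $\mathcal P$ on $z_1,\dots,z_m$. Halfspaces in $\RR^d$ have at most $2\sum_{i\le d}\binom{m-1}{i}\le2(em/d)^d$ patterns on $m$ points~\cite{Cover}. So $|\mathcal P|\le4(6e/s^2)^d\le(6/s)^{2d}$. A maximal set $\mathcal P$ is the required net. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

Identify $\Dc$ with a subset of $[-1,1]^n$. Its closed absolutely convex hull $B$ contains $\B(\Dc)$, and we prove the bounds for $B$. Put $p=2D/(D+1)\in[4/3,2)$. Constants depend only on $A$.

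\emph{Step 1: localization in $L_2$.} We show that, for $0<\delta\le1$,
\begin{equation}\label{eq:L2}
\E\sup\{\xi(g):g\in B,\ \|g\|_{n,2}\le\delta\}\le K\rho_D\,\delta^{1/(D+1)}.
\end{equation}
Splitting off the span of a net is an idea from~\cite{BKP}. To avoid a logarithm, we combine it with a Gaussian small-ball argument in the manner of~\cite{Tal,KL}.

For $z\in\RR^n$, write $z[g]=n^{-1/2}\sum_iz_ig_i$. Then $|z[g]|\le|z|\,\|g\|_{n,2}$, where $|z|$ is the Euclidean norm. Let $Z$ be a standard Gaussian vector, so that $Z[g]$ has variance $\|g\|_{n,2}^2$. Set $s=A\delta^{1/(D+1)}$ and $N=(A/s)^{2D}=\delta^{-p}$.

For $k\ge0$, choose a $2^{-k}s$-net $\Dc_k\subset\Dc$ with $|\Dc_k|\le N4^{kD}$. Let $\Pi$ be the orthogonal projection onto the span of $\Dc_0$, and let $\Pi^\perp=I-\Pi$. For $k\ge1$ and $h\in\Dc_k$, let $\pi_kh$ be a nearest point of $\Dc_{k-1}$. Define the closed set
\[
S=\bigl\{z:\ |z[\Pi^\perp(h-\pi_kh)]|\le3\sqrt{kD}\,2^{1-k}s\ \text{ for all }k\ge1,\ h\in\Dc_k\bigr\}.
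\]
Each constraint at level $k$ fails for $Z$ with probability at most $e^{-9kD/2}$. By \v Sid\'ak's inequality and the bound $1-u\ge e^{-2u}$ on $[0,1/2]$,
\[
\pr(Z\in S)\ge\exp\Bigl(-2N\sum_{k\ge1}(4e^{-9/2})^{kD}\Bigr)\ge e^{-N}.
\]
Gaussian concentration gives $\pr(Z\in S)\le\exp\{-(\E\,\mathrm{dist}(Z,S))^2/2\}$. Thus $\E\,\mathrm{dist}(Z,S)\le\sqrt{2N}$.

Let $z\in S$ and $h\in\Dc_k$. Follow the maps $\pi_k,\dots,\pi_1$ down to $\Dc_0$, on which $\Pi^\perp$ vanishes. This gives
\[
|z[\Pi^\perp h]|\le\sum_{j\ge1}3\sqrt{jD}\,2^{1-j}s\le12\sqrt D\,s.
\]
By density and convexity the same bound holds on $B$. Now let $z$ be the point of $S$ nearest to $Z$. For $g\in B$ with $\|g\|_{n,2}\le\delta$,
\[
Z[g]=Z[\Pi g]+(Z-z)[\Pi^\perp g]+z[\Pi^\perp g]\le\delta|\Pi Z|+\delta\,\mathrm{dist}(Z,S)+12\sqrt D\,s.
\]
The right side has mean at most $3\delta\sqrt N+12\sqrt Ds=(3+12A\sqrt D)\delta^{1/(D+1)}$. A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average, so \eqref{eq:L2} follows.

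\emph{Step 2: shattering.} Suppose that $B$ $s$-shatters a set $I$ of size $m\ge1$, which forces $s\le2$. Given signs $(\theta_i)_{i\in I}$, take half the difference of the witnesses for $\{i:\theta_i=1\}$ and for its complement. This is an element $g\in B$ with $\theta_ig_i\ge s/2$ on $I$.

The support function of the projection of $B$ onto $\RR^I$ therefore dominates that of the cube $[-s/2,s/2]^I$. So the projection contains the cube. Applying \eqref{eq:L2} to these $m$ points with $\delta=s/2$ gives $s/2\le K\sqrt{D/m}\,(s/2)^{1/(D+1)}$. Hence
\begin{equation}\label{eq:fat}
v(B,s)\le KDs^{-p}\qquad\text{for all }s>0.
\end{equation}

\emph{Step 3: entropy in $L_6$.} We show that
\begin{equation}\label{eq:L6}
\log N_6(B,s)\le KDs^{-p}\qquad\text{for all }s>0.
\end{equation}
We remove the logarithm from Theorem~\ref{thm:MV} by iterating over increasing exponents, a device of Rudelson and Vershynin~\cite{RV}. For $k\ge0$, put
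\[
p_k=7-\frac1{k+1},\qquad s_k=2^ks,\qquad M_k=2^{14(k+1)(k+2)}.
\]
Let $T_k$ clip each coordinate to $[-M_ks_k,M_ks_k]$. Fix $g_0\in\RR^n$, and consider
\[
U=\{g-g_0:\ g\in B,\ \|g-g_0\|_{n,p_{k+1}}\le s_{k+1}\}.
\]
Since $M_k^{p_{k+1}-p_k}=2^{14}$, each $u\in U$ satisfies
\[
\|u-T_ku\|_{n,p_k}^{p_k}\le(2s_k)^{p_{k+1}}(M_ks_k)^{p_k-p_{k+1}}\le2^{-7}s_k^{p_k}\le(s_k/2)^{p_k}.
\]
Neither translation nor clipping increases $v$. So Theorem~\ref{thm:MV} and \eqref{eq:fat} give
\[
\log N_7(T_kU,s_k/2)\le KDs_k^{-p}\log(2M_k).
\]
Because $p_k\le7$, the same bound holds for $\log N_{p_k}(U,s_k)$. Let $g_0$ run through the centers of a minimal cover of $B$ by $\|\cdot\|_{n,p_{k+1}}$-balls of radius $s_{k+1}$. We obtain
\[
\log N_{p_k}(B,s_k)\le\log N_{p_{k+1}}(B,s_{k+1})+KDs^{-p}\,2^{-kp}(k+1)^2.
\]
The covering number equals one once $s_k\ge1$. Summing over $k$ proves \eqref{eq:L6}, since $p_0=6$.

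\emph{Step 4: chaining inside the $L_1$ ball.} For $\delta\ge1$, \eqref{eq:local} follows from \eqref{eq:L2} at radius one. Let $\delta<1$, let $G=\{g\in B:\|g\|_{n,1}\le\delta\}$, and let $J$ be the least integer with $2^J\delta\ge1$. By \eqref{eq:L6}, for $0\le j\le J$ there is a $2^j\delta$-net $G_j\subset G$ for $\|\cdot\|_{n,6}$ with $\log|G_j|\le KD(2^j\delta)^{-p}$. We take $G_J=\{0\}$.

Link each $u\in G_j$, $j<J$, to a nearest point $u'\in G_{j+1}$. Both ends lie in $G$, so H\"older's inequality gives
\[
\|u-u'\|_{n,2}\le\|u-u'\|_{n,1}^{2/5}\,\|u-u'\|_{n,6}^{3/5}\le(2\delta)^{2/5}(2^{j+1}\delta)^{3/5}=2^{1+3j/5}\delta.
\]
The expected maximum of $\xi(u-u')$ over $u\in G_j$ is then at most
\[
2^{1+3j/5}\delta\sqrt{2\log|G_j|/n}\le K\rho_D\,\delta^{1/(D+1)}\,2^{j(3/5-p/2)}.
\]
These terms have a geometric sum, because $3/5-p/2\le-1/15$.

Each $g\in G$ is a sum of one link from each level and a remainder $g-u$ with $u\in G_0$. The remainder lies in $2B$ and satisfies $\|g-u\|_{n,2}\le\delta$, so \eqref{eq:L2} bounds its contribution. This proves \eqref{eq:local}.

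\emph{Step 5: the offset.} The bound $K\rho_D$ in \eqref{eq:offset} follows by dropping the offset. For $\lambda>0$, put $\delta=(\rho_D/\lambda)^{(D+1)/D}$ and
\[
\omega=\lambda\delta=\rho_D\,\delta^{1/(D+1)}=\rho_D(\rho_D/\lambda)^{1/D}.
\]
Let $W_j=\sup\{\xi(g):g\in B,\ \|g\|_{n,1}\le2^j\delta\}$. By \eqref{eq:local} and Kahane's inequality, $\E W_j^2\le K2^{2j/3}\omega^2$. Splitting $B$ into dyadic shells and using $(w-u)_+\le w^2/(4u)$, we get
\[
\sup_{g\in B}\{\xi(g)-\lambda\|g\|_{n,1}\}\le W_0+\sum_{j\ge1}(W_j-2^{j-1}\omega)_+\le W_0+\sum_{j\ge1}\frac{W_j^2}{2^{j+1}\omega}.
\]
The right side has mean at most $K\omega$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

In the next two lemmas, $\Dc$ has type $(A,D)$, the loss $\ell$ is $1$-Lipschitz, and $K$ depends only on $A$. Write $\ell_g=\ell(\varepsilon-g(x))-\ell(\varepsilon)$ and $\R_\ell(f)=P\ell_{f-f_*}$.

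\begin{lemma}\label{lem:dev}
For $0\le\lambda\le1$,
\[
\Omega(\lambda):=\E\sup_{g\in2V\B(\Dc)}\bigl\{(P-P_n)\ell_g-\lambda P|g|\bigr\}\le KV\rho_D\min\{1,(\rho_D/\lambda)^{1/D}\}.
\]
\end{lemma}

\begin{proof}
Put $\psi_g=\ell_g-\lambda|g|/2$. The expression in braces equals $(P-P_n)\psi_g-\frac\lambda2(P+P_n)|g|$. By Jensen's inequality, we may replace $P$ by the empirical measure of an independent second sample. Exchanging the $i$th observations of the two samples changes the sign of the $i$th term of the difference and preserves the offset. Therefore
\[
\Omega(\lambda)\le2\,\E\sup_g\frac1n\sum_{i=1}^n\Bigl\{\xi_i\psi_g(x_i,\varepsilon_i)-\frac\lambda2|g(x_i)|\Bigr\}.
\]
Given the data, $\psi_g(x_i,\varepsilon_i)$ is a $2$-Lipschitz function of $g(x_i)$. Lemma~\ref{lem:contr} and homogeneity give
\[
\Omega(\lambda)\le8V\,\E\sup_{g\in\B(\Dc)}\bigl\{\xi(g)-\tfrac\lambda4\|g\|_{n,1}\bigr\}.
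\]
Now apply \eqref{eq:offset}.
\end{proof}

\begin{lemma}\label{lem:erm}
Let $f_*\in V\B(\Dc)$ and $\F\subset V\B(\Dc)$. Suppose that, for some $t\ge0$ and $q\in[0,1]$,
\begin{equation}\label{eq:growth}
\R_\ell(f)\ge q\,\bigl(P|f-f_*|-t\bigr)_+\qquad\text{for all }f\in\F.
\end{equation}
Then an empirical minimizer $\hat f$ of $\ell$ over $\F$ satisfies $\E\R_\ell(\hat f)\le2\inf_\F\R_\ell+K\Psi(t,q)$, where $d$ is replaced by $D$ in $\Psi$.
\end{lemma}

\begin{proof}
Let $\hat g=\hat f-f_*$ and $0\le\lambda\le q/2$. Comparison with each fixed $f\in\F$ gives $\E P_n\ell_{\hat g}\le\inf_\F\R_\ell+V/n$. By \eqref{eq:growth}, $\lambda P|\hat g|\le\lambda t+\R_\ell(\hat f)/2$. Hence
\[
\E\R_\ell(\hat f)\le\inf_\F\R_\ell+V/n+\Omega(\lambda)+\lambda t+\tfrac12\E\R_\ell(\hat f).
\]
All terms are finite, so the last one can be moved to the left. The choice $\lambda=0$ gives $\Omega(\lambda)+\lambda t\le KV\rho_D$. The choice $\lambda=\min\{q/2,\ \rho_D(V/t)^{D/(D+1)}\}$ gives
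\[
\Omega(\lambda)+\lambda t\le KV\rho_D\bigl\{(t/V)^{1/(D+1)}+(\rho_D/q)^{1/D}\bigr\}.
\]
Finally, $V/n\le V\min\{1,\rho_D^2\}\le\Psi(t,q)$.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:main}}.
For $u\ge0$, the median condition and Assumption~\ref{a:q} give
\begin{equation}\label{eq:phi}
\phi_x(u)=\int_0^u\{2\pr(\varepsilon\le s\mid x)-1\}\,ds\ge q(u-t)_+.
\end{equation}
The same argument for $-\varepsilon$ gives $\phi_x(-u)\ge q(u-t)_+$. By Jensen's inequality, \eqref{eq:growth} holds for the absolute loss. Lemmas~\ref{lem:half} and \ref{lem:erm} now prove \eqref{eq:oracle}.

For the second assertion it suffices to show that
\begin{equation}\label{eq:mak}
\inf_{f\in\F_V}\|f-f_*\|_{L_2(\mu)}\le KVr^{-(d+1)/(2d)},
\end{equation}
because for $r\ge n/d$ the right side is at most $KV\rho^{1+1/d}\le K\Psi(t,q)$. We use the stratified sampling argument of Makovoz~\cite{Mak}. For $r<4$ the zero network suffices. Otherwise, Lemma~\ref{lem:half} gives an $s$-net of $\Hs$ in $L_2(\mu)$ with at most $r/4$ elements, where $s=6(r/4)^{-1/(2d)}$.

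Let $\nu$ represent $f_*$. Partition the parameters $(w,b)$ by the nearest net element and by the sign of $\nu$. There are at most $r/2$ cells of positive $|\nu|$-mass, and their masses $\alpha_j$ sum to at most $V$. From cell $j$, draw $r_j=\lceil r\alpha_j/(2V)\rceil$ independent units according to the normalized measure $|\nu|$. Give each the weight $\pm\alpha_j/r_j$, with the sign of the cell.

The resulting sum has at most $r$ units, total weight at most $V$, and mean $f_*$. Its expected squared $L_2(\mu)$ error is at most $\sum_j\alpha_j^2s^2/r_j\le2V^2s^2/r$. Finally, $\sigma(Mz+\sqrt M)\to\one\{z\ge0\}$ for every $z$ as $M\to\infty$. Dominated convergence gives \eqref{eq:mak}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

In the lower bounds, constants may depend on $d$, $\mu_-$ and $\mu_+$. Fix a smooth $\psi:\RR^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. For an integer $k\ge1$ and $j\in\{0,\dots,k-1\}^d$, put $\psi_j(x)=\psi(kx-j)$. For an amplitude $a>0$ and signs $\theta=(\theta_j)$, let $f_\theta=a\sum_j\theta_j\psi_j$.

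\begin{lemma}\label{lem:bump}
There is $c_1=c_1(d)\in(0,1/2]$ such that $f_\theta\in\B_V$ whenever $a\le c_1Vk^{-(d+1)/2}$.
\end{lemma}

\begin{proof}
We follow the proof of the Sobolev embedding in~\cite{MSX}, adding a weight so that the representation holds on all of $\RR^d$. Let $f$ be real, smooth and compactly supported, with Fourier transform $F$. Fourier inversion in polar coordinates gives $f(x)=\int_{S^{d-1}}g_w(w^\top x)\,dw$, where
\[
g_w(z)=\frac1{2(2\pi)^d}\int_\RR|u|^{d-1}F(uw)e^{iuz}\,du.
\]
Each $g_w$ is real and smooth and vanishes at infinity. The Fourier transform of $g_w'$ is a constant multiple of $G_w(u)=u|u|^{d-1}F(uw)$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|g_w'\|_{L_1(\RR)}^2\le\pi\int(1+z^2)g_w'(z)^2\,dz\le K\int\bigl(|G_w|^2+|G_w'|^2\bigr)du.
\]
Since $g_w(z)=\int g_w'(b)\one\{z\ge b\}\,db$, we have $f\in\B_W$ with $W=\int\|g_w'\|_{L_1(\RR)}\,dw$. Integrating over $w$ and returning to Cartesian coordinates, we get
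\[
W^2\le K\int_{\RR^d}(1+|\omega|)^{d+1}\bigl(|F|^2+|\nabla F|^2\bigr)d\omega\le K\sum_h\|h\|_{L_2}\|h\|_{H^{d+1}}.
\]
Here $h$ ranges over $f$ and its products with the $d$ coordinate functions, and $H^{d+1}$ is the Sobolev space. For $f=f_\theta$, each $h$ is supported in the unit cube and bounded by $a$. Its derivatives of order at most $d+1$ are bounded by $Kak^{d+1}$. So $W^2\le Ka^2k^{d+1}$.
\end{proof}

Given $\gamma\in[n^{-1/(2d)},1]$, choose
\begin{equation}\label{eq:par}
k=\lceil(2\mu_+)^{1/d}\gamma^{-2}\rceil,\qquad m=k^d,\qquad a=c_1Vk^{-(d+1)/2},\qquad\beta=n^{-1/2}\gamma^{-d}\le1.
\end{equation}
These parameters satisfy
\begin{equation}\label{eq:rel}
2\mu_+n\beta^2\le m\le Kn\beta^2,\qquad2a\le V\gamma^{d+1},\qquad\beta a\ge cV\gamma/\sqrt n.
\end{equation}
The next lemma is an instance of Assouad's method~\cite[Chapter 2]{Tsy}.

\begin{lemma}\label{lem:assouad}
Consider models with input law $\mu$, regression functions $f_\theta$ and parameters \eqref{eq:par}. Suppose that $\phi_x(u)\ge\beta a/5$ for $|u|\ge a$ in each model. Suppose also that flipping $\theta_j$ changes the conditional law of $y$ only where $\psi_j(x)\ne0$, and that the two conditional laws have Hellinger affinity at least $1-\beta^2$. Then every estimator satisfies $\max_\theta\E_\theta\R(\hat f)\ge cV\gamma/\sqrt n$.
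\end{lemma}

\begin{proof}
The support of $\psi_j$ has $\mu$-measure at most $\mu_+/m$. So the laws of the sample under two sign vectors differing only at $j$ have affinity at least $(1-\mu_+\beta^2/m)^n\ge1/2$. The two error probabilities of any test sum to at least half the squared affinity, hence to at least $1/8$.

Fix $x$ with $\psi_j(x)=1$ and use the sign of $\hat f(x)$ as a test. Averaged over $\theta$, the probability that $\theta_j\hat f(x)\le0$ is at least $1/16$. On that event $|\hat f(x)-f_\theta(x)|\ge a$. The union of the sets $\{\psi_j=1\}$ has $\mu$-measure at least $2^{-d}\mu_-$, and $\phi_x\ge0$ everywhere. The average risk is thus at least $2^{-d}\mu_-\beta a/80$, and \eqref{eq:rel} finishes the proof.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:minimax}}.
Take
\[
\gamma=\min\bigl\{1,\ \max\{(t/V)^{1/(d+1)},\,(nq^2)^{-1/(2d)}\}\bigr\}.
\]
Then $\gamma\ge n^{-1/(2d)}$ and $V\gamma/\sqrt n\ge c\Psi(t,q)$. As in the classification lower bounds of~\cite{MN}, let $y=Sf_\theta(x)$, where $S$ is an independent random sign with mean $\beta$.

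Given $x$, the noise vanishes with probability at least $(1+\beta)/2$, and it is bounded by $2a$. So its median is zero, and Assumption~\ref{a:q} holds if $\beta\ge q$ or $2a\le t$. By the definition of $\gamma$, either $\gamma\le(nq^2)^{-1/(2d)}$, which gives $\beta\ge q$, or $V\gamma^{d+1}\le t$, which gives $2a\le t$.

Inequality \eqref{eq:phi} with the pair $(0,\beta)$ gives $\phi_x(u)\ge\beta|u|$. The conditional affinities are at least $\sqrt{1-\beta^2}\ge1-\beta^2$. Lemmas~\ref{lem:bump} and \ref{lem:assouad} complete the proof. \hfill$\square$

For $(t,q)=(0,1)$, this construction has $\beta=1$ and $\varepsilon=0$. Every estimator therefore satisfies
\begin{equation}\label{eq:noiseless}
\sup_{f_*\in\B_V,\ \varepsilon=0}\E\R(\hat f)\ge cVn^{-1/2-1/(2d)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sym}}\label{app:sym}

\emph{Part (a).} The case $\tau=0$ is Theorem~\ref{thm:main} with $(t,q)=(0,1)$. Let $\tau>0$, and put
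\[
\chi_x(u)=\E\{H_{3\tau}(\varepsilon-u)-H_{3\tau}(\varepsilon)\mid x\}.
\]
By symmetry, $\chi_x$ is even and $\chi_x'(0)=0$. Since $\pr(|\varepsilon|<2\tau\mid x)\ge3/4$, for $u\ge0$ we have
\[
\chi_x'(u)=\frac1{3\tau}\int_0^u\pr(|\varepsilon-s|<3\tau\mid x)\,ds\ge\frac{\min\{u,\tau\}}{4\tau}.
\]
Hence $\chi_x(u)\ge\frac\kappa4(|u|-\kappa\tau)_+$ for every $\kappa\in(0,1]$, and
\[
\R_{\ell_\tau}(f)\ge\tfrac12\R(f)+\tfrac\kappa8\bigl(P|f-f_*|-\kappa\tau\bigr)_+.
\]
The loss $\ell_\tau$ is $1$-Lipschitz, so $\R_{\ell_\tau}(f)\le P|f-f_*|$. Lemma~\ref{lem:erm} gives
\[
\E\R(\tilde f_n)\le2\,\E\R_{\ell_\tau}(\tilde f_n)\le4\inf_{f\in\F}P|f-f_*|+K\Psi(\kappa\tau,\kappa/8).
\]
Define $\kappa_0$ by $\kappa_0^{2d+1}=\rho^{d+1}(V/\tau)^d$. Then
\[
(\kappa_0\tau/V)^{1/(d+1)}=(\rho/\kappa_0)^{1/d}=(\rho\tau/V)^{1/(2d+1)}.
\]
With $\kappa=\min\{1,\kappa_0\}$ we get $\Psi(\kappa\tau,\kappa/8)\le K\Phi(\tau)$, which proves \eqref{eq:oracle2}. The assertion for $r\ge n/d$ follows from \eqref{eq:mak}.

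\emph{Part (b).} Let $\gamma=\min\{1,(\tau/(V\sqrt n))^{1/(2d+1)}\}$, so that $\Phi(\tau)\le KVn^{-1/2}(\gamma+n^{-1/(2d)})$. If $\gamma<n^{-1/(2d)}$, the claim follows from \eqref{eq:noiseless}.

Otherwise, use the parameters \eqref{eq:par} and independent centered Gaussian noise with standard deviation $a/\beta$. This is admissible because $a/\beta\le V\sqrt n\,\gamma^{2d+1}\le\tau$. The conditional affinities are at least $e^{-\beta^2/2}\ge1-\beta^2$. Since $\beta\le1$, the noise density is at least $\beta/(5a)$ on $[-a,a]$. So for $|u|\ge a$,
\[
\phi_x(u)\ge\int_0^a\pr(|\varepsilon|\le s)\,ds\ge\beta a/5.
\]
Lemma~\ref{lem:assouad} proves the claim.

\emph{Part (c).} The upper bound is Theorem~\ref{thm:main} with $(t,q)=(2\tau,3/4)$. For the lower bound, let $\gamma=\min\{1,(\tau/V)^{1/(d+1)}\}$, so that $\Psi(\tau,1)\le KVn^{-1/2}(\gamma+n^{-1/(2d)})$. Let $\Lambda\ge1$ be a constant to be chosen below. If $\gamma\le\Lambda n^{-1/(2d)}$, the claim follows from \eqref{eq:noiseless}.

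Otherwise, use the parameters \eqref{eq:par}. They now satisfy $a\le\tau$ and $\Lambda^d\beta\le1$. Let $f_*=0$. Let the noise equal $0$ with probability $p_0\le1/2$, and each of $\pm a$ with probability $(1-p_0)/2$. We show that LAD must fit the signs of this noise, and that it cannot do so while staying close to zero.

Take $\ell(u)=|u|$. For $|u|\le a$,
\[
|\varepsilon-u|-|\varepsilon|=-u\,\mathrm{sgn}(\varepsilon)+|u|\one\{\varepsilon=0\}.
\]
With $T_j=\sum_i\mathrm{sgn}(\varepsilon_i)\psi_j(x_i)$, it follows that
\[
\E\min_\theta P_n\ell_{f_\theta}\le ap_0-\frac an\sum_j\E|T_j|.
\]
By \eqref{eq:rel}, $v_j:=\E T_j^2\ge cn/m\ge c$. Also $\E T_j^4\le3v_j^2+v_j\le Kv_j^2$. H\"older's inequality gives $\E|T_j|\ge v_j^{3/2}/(\E T_j^4)^{1/2}\ge c\sqrt{n/m}$. Hence
\[
\frac1n\sum_j\E|T_j|\ge c\sqrt{m/n}\ge c_2\beta,
\]
where $c_2\in(0,1]$ depends on neither $p_0$ nor $\Lambda$. Set $p_0=c_2\beta/2$.

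By Carath\'eodory's theorem, each member of $\B_V$ agrees on the sample with a combination of at most $n+1$ threshold units of total weight at most $V$. Such combinations are pointwise limits of members of $\F_V$, since $r>n$. The empirical loss therefore has the same infimum over $\F_V$ as over $\B_V$, and
\[
\E P_n\ell_{\hat f_n}\le-ap_0+V/n.
\]
On the other hand, \eqref{eq:phi} gives $P\ell_{\hat f_n}=\R(\hat f_n)\ge p_0P|\hat f_n|\ge0$. Applying Lemma~\ref{lem:dev} with $\lambda=\Lambda^d\beta$, we find
\[
ap_0-\frac Vn\le\E(P-P_n)\ell_{\hat f_n}\le\Omega(\lambda)+\lambda\,\E P|\hat f_n|\le\frac{KV\gamma}{\Lambda\sqrt n}+\frac{2\Lambda^d}{c_2}\,\E\R(\hat f_n).
\]
By \eqref{eq:rel}, $ap_0\ge cV\gamma/\sqrt n$. Choose $\Lambda$ so large that the first term on the right is at most $ap_0/2$. Then $\E\R(\hat f_n)\ge cV\gamma/\sqrt n-V/n$. By \eqref{eq:noiseless}, the worst-case risk is also at least $cV/n$. Together these two bounds show that it is at least $cV\gamma/\sqrt n\ge c\Psi(\tau,1)$. \hfill$\square$

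\subsection{Proof of Proposition~\ref{prop:ext}}\label{app:ext}

Lemma~\ref{lem:erm} and the derivations of \eqref{eq:oracle} and \eqref{eq:oracle2} apply to any dictionary of type $(A,D)$. It remains to exhibit the dictionaries.

\emph{Part (a).} Let $M=\sup|\sigma|\ge1$, and let $L\ge1$ be a Lipschitz constant of $\sigma$. Let $\Dc$ consist of $\Hs$ and all functions $\sigma(w^\top x+b)/M$. Then $MV\B(\Dc)$ contains $f_*$ and $\F_V$.

Fix $s<1$. For a suitable $R=(K_\sigma/s)^{1/\alpha}\ge1$, clipping the argument of $\sigma$ to $[-R,R]$ changes its value by at most $s/4$. Affine functions form a vector space of dimension $d+1$, so their clipped versions shatter at most $d+1$ points at any scale. By Theorem~\ref{thm:MV}, the clipped functions are covered by $(4LR/s)^{K(d+1)}$ balls of radius $s/(4L)$ in any empirical $L_2$ norm.

The sigmoidal units are thus covered by the same number of balls of radius $s/2$, and they contain an $s$-net of that size. Together with Lemma~\ref{lem:half}, this shows that $\Dc$ has type $(2,K_\sigma d)$ for a large enough $K_\sigma$.

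\emph{Part (b).} Let $\Dc$ consist of the threshold units whose weight vector has at most $k$ nonzero entries. Then $V\B(\Dc)$ contains $f_*$ and $\F$. For $s<1$, apply Lemma~\ref{lem:half} to each set of $k$ coordinates. This gives an $s$-net of size at most
\[
\binom dk(6/s)^{2k}\le e^D(6/s)^{2D}\le(10/s)^{2D},\qquad D=k\log(ed/k).
\]
So $\Dc$ has type $(10,D)$. \hfill$\square$

\end{document}
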